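# HOW FAR THE SUBTRACTED 1-NORM MOVES THE RECOVERY THRESHOLD OF r-NORM MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted $\ell_r-\ell_1$ minimization replaces the penalty $\|x\|_r^r$, $0<r<1$, by $\|x\|_r^r-\alpha\|x\|_1^r$. We ask how many more nonzero entries this recovers. Let $A$ be an $m\times N$ Gaussian matrix with $m=\lfloor\delta N\rfloor$. Add i.i.d. nonzero entries to a signal at random positions, and let $K_\alpha$ be the first sparsity at which the signal is not the unique global minimizer. For weights $N^{-r}\ll\alpha\le cN^{1-r}$, we prove that $|K_\alpha-K_0|=O(\alpha N^r)$ with probability tending to one. Here the entries have a finite $r$-th moment, and both sparsities are capped at a fixed fraction of $m$. For random $\pm1$ entries no cap is needed, and for every $r$ this order is attained with both signs. The subtraction gains $\Theta(\alpha N^r)$ entries if $\delta$ is small enough, and loses $\Theta(\alpha N^r)$ entries if $\delta$ is close enough to one. We also give error bounds for bounded $\ell_2$ noise and Dantzig selector noise in the gained range.

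*Mathematics subject classification:* 94A12, 90C26, 60B20.

*Key words:* Compressed sensing, Weighted $\ell_r-\ell_1$ minimization, Phase transition, Gaussian matrix.

## 1. Introduction

In compressed sensing, a sparse vector $x\in\mathbb R^N$ is estimated from
$$y=Ax+z,\tag{1.1}$$
where $A\in\mathbb R^{m\times N}$, $m<N$, and $z$ is noise. A standard non-convex method minimizes $\|\tilde x\|_r^r=\sum_i|\tilde x_i|^r$, $0<r<1$, over the vectors consistent with the data [2]. Zhou and Yu [15] proposed the penalty
$$P_\alpha(\tilde x)=\|\tilde x\|_r^r-\alpha\|\tilde x\|_1^r$$
with $\alpha\in[0,1]$. For bounded $\ell_2$ noise and Dantzig selector noise, the models are
$$\min P_\alpha(\tilde x)\quad\text{s.t.}\quad\|y-A\tilde x\|_2\le\epsilon,\tag{1.2}$$
$$\min P_\alpha(\tilde x)\quad\text{s.t.}\quad\|A^\top(y-A\tilde x)\|_\infty\le\epsilon.\tag{1.3}$$
We allow every $\alpha\ge0$.

Sufficient conditions for recovery are known in terms of restricted isometry constants [1, 14, 15] and null space properties [7]. Tran and Webster [10] compare symmetric concave penalties with the $\ell_1$ norm. Huang, Zhang, Liu, Wang, Jia and Wang [8] give a coherence condition, which requires $\alpha<N^{-r/2}$. Their experiments on random signals use $\alpha=1$ and favor the weighted method over $\ell_r$ minimization.

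Sufficient conditions cannot confirm such an advantage, since one must also show that $\ell_r$ minimization fails. Thresholds for Gaussian matrices have been studied for $\ell_1$ in [5] and for $\ell_r$ in [9, 12, 13], but these works do not involve the subtracted term. We therefore ask: *for the same random matrix and the same random signal, how many nonzero entries does the weight $\alpha$ gain or lose?*

For Gaussian matrices with $m$ proportional to $N$, and weights $N^{-r}\ll\alpha\le cN^{1-r}$, the answer is on the scale $\alpha N^r$. This is an upper bound for general amplitudes, at sparsities below a fixed fraction of $m$. For random signs it is the exact order when $m/N$ is small or close to one, with a gain in the first case and a loss in the second. We know of no earlier result that determines the size or the direction of this shift.

Section 2 contains the signal model and four lemmas. Section 3 states the theorems, Section 4 gives all proofs, and Section 5 concludes.

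## 2. Preliminaries

Fix $r,\delta\in(0,1)$, put $m=\lfloor\delta N\rfloor$, and let $A$ have independent $\mathcal N(0,1/m)$ entries. "W.h.p." means with probability tending to one as $N\to\infty$. We write $h_T$ for the restriction of $h$ to $T$, $A_T$ for the corresponding columns of $A$, and $\bar h=\|h\|_2/\sqrt N$. Set
$$D_\alpha(x,h)=P_\alpha(x+h)-P_\alpha(x).$$
We say that $x$ is *recovered with weight $\alpha$* if $D_\alpha(x,h)>0$ for every nonzero $h\in\ker A$.

**Definition 2.1.** Let $\pi$ be a uniform random permutation and let $\xi_1,\dots,\xi_N$ be i.i.d. and nonzero, with $A,\pi,\xi$ independent. Put
$$x^{(s)}=\sum_{i\le s}\xi_ie_{\pi(i)}.$$
The *breakdown point* $K_\alpha$ is the least $s\ge0$ for which $x^{(s)}$ is not recovered with weight $\alpha$ (or $N+1$ if there is none). We speak of *sign signals* if $\xi_i$ is uniform on $\{-1,1\}$. A deterministic sequence $\alpha=\alpha_N$ is *$c$-admissible* if $\alpha N^r\to\infty$ and $\alpha\le cN^{1-r}$.

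We record three elementary facts. First,
$$|D_\alpha(x,h)-D_0(x,h)|\le\alpha\|h\|_1^r\le\alpha N^r\bar h^r.\tag{2.1}$$
Second, adding the entry $\xi_s$ lowers $D_0$ by $|\xi_s|^r+|h_{\pi(s)}|^r-|\xi_s+h_{\pi(s)}|^r$. Hence
$$(2-2^r)\min\{|\xi_s|,|h_{\pi(s)}|\}^r\le D_0(x^{(s-1)},h)-D_0(x^{(s)},h)\le2|\xi_s|^r.\tag{2.2}$$
Third, $1-|1+t|^r\le\min\{1,|t|,|t|^r\}$. So a sign signal $x$ with support $S$ of size $s$ satisfies
$$D_0(x,h)=\|h_{S^c}\|_r^r-G,\qquad G:=s-\|x+h_S\|_r^r\le\min\{s,\|h_S\|_1,\|h_S\|_r^r\}.\tag{2.3}$$

We also use the following bounds [3] for a $d\times k$ standard Gaussian matrix, the second for $d\ge k$:
$$\mathbb P(\sigma_{\max}>\sqrt d+\sqrt k+t)\le e^{-t^2/2},\qquad\mathbb P(\sigma_{\min}<\sqrt d-\sqrt k-t)\le e^{-t^2/2}.\tag{2.4}$$

**Lemma 2.1.** *Let $0<\nu<\delta$. There is $\eta\in(0,1)$, depending only on $\nu$, such that w.h.p. the following holds. For every $h\in\ker A$ and every $S$ with $|S|\le(1-\nu)m$, at least $\eta N$ indices $i\notin S$ satisfy $|h_i|\ge\eta\bar h$. In particular,*
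$$\|h_{S^c}\|_r^r\ge\eta^{1+r}N\bar h^r,\qquad\|h_{S^c}\|_1\ge\eta^2N\bar h.\tag{2.5}$$

**Lemma 2.2.** *There is $\nu_r\in(0,1/4)$, depending only on $r$, such that $K_0\le(1-2\nu_r)m$ w.h.p. for sign signals.*

The last two lemmas concern small $\delta$. Define
$$L=\log\frac1\delta,\quad n=\frac m{2L},\quad t_*=\frac{2(1-r)}{2-r},\quad\Gamma=\frac{2-r}{r}\,t_*^{r-1},\quad s_*=\Gamma^{2/(2-r)}n.$$

**Lemma 2.3.** *Let $\gamma>0$. If $\delta$ is small enough in terms of $r$ and $\gamma$, then $K_0\le(1+\gamma/2)s_*$ w.h.p. for sign signals.*

**Lemma 2.4.** *There are $\gamma,\kappa\in(0,1/2]$, depending only on $r$, such that the following holds w.h.p. for sign signals and all sufficiently small $\delta$. If $s\le(1+\gamma)s_*$, $0\ne h\in\ker A$ and $D_0(x^{(s)},h)\le\gamma\|h\|_r^r$, then*
$$s\ge s_*/2\qquad\text{and}\qquad\|x^{(s)}+h\|_1\le(1-\kappa)s.$$

Thus, up to and slightly beyond the breakdown point of $\ell_r$ minimization, every near-competitor of the signal has a markedly smaller $\ell_1$ norm.

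## 3. Main Results

We begin with the upper bound.

**Theorem 3.1.** *Suppose $\mathbb E|\xi_1|^r<\infty$. Let $\nu\in(0,1)$ and $m'=\lfloor(1-\nu)m\rfloor$. There are $c,C>0$, depending on $r,\delta,\nu$ and the law of $\xi_1$, such that for $c$-admissible weights, w.h.p.,*
$$\big|\min\{K_\alpha,m'\}-\min\{K_0,m'\}\big|\le C\alpha N^r.$$
*For sign signals, $c$ and $C$ can be chosen so that $|K_\alpha-K_0|\le C\alpha N^r$ w.h.p.*

This order is attained in both directions.

**Theorem 3.2.** *For every $r\in(0,1)$ there are $0<\delta_0<\delta_1<1$ with the following property. For $\delta\notin[\delta_0,\delta_1]$ there are $c,C>0$, depending on $r$ and $\delta$, such that for sign signals and $c$-admissible weights, w.h.p.,*

*(a) $c\,\alpha N^r\le K_\alpha-K_0\le C\alpha N^r$ if $\delta<\delta_0$;*

*(b) $c\,\alpha N^r\le K_0-K_\alpha\le C\alpha N^r$ if $\delta>\delta_1$.*

The additional signals in (a) are recovered stably.

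**Theorem 3.3.** *In case (a), the constants can be chosen so that w.h.p. the following holds for all $s<K_0+c\,\alpha N^r$ and $y=Ax^{(s)}+z$. If $\|z\|_2\le\epsilon$, every solution $\hat x$ of (1.2) satisfies*
$$\|\hat x-x^{(s)}\|_2\le C\,(N^{1-r}/\alpha)^{1/r}\epsilon.$$
*If $\|A^\top z\|_\infty\le\epsilon$, every solution of (1.3) satisfies the same bound with $\sqrt N\epsilon$ in place of $\epsilon$.*

**Remark 3.1.** Consider sign signals with $\delta<\delta_0$. The weight $N^{-r/2}$, which bounds the range covered in [8], gains $\Theta(N^{r/2})$ entries. The weight $1$ gains $\Theta(N^r)$ entries. Neither changes $K_\alpha/N$ to leading order. The weight $cN^{1-r}$, far outside the customary interval $[0,1]$, gains a number of entries proportional to $N$. Its error bound for (1.2) does not depend on $N$.

**Remark 3.2.** The restriction $\alpha\le cN^{1-r}$ has the right order. The kernel contains an $(m+1)$-sparse vector $h\ne0$. If $\alpha>(m+1)^{1-r}$, then $P_\alpha(h)<0$ by Hölder's inequality. Hence $P_\alpha(x+th)\to-\infty$ as $t\to\infty$, and no signal is recovered.

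**Remark 3.3.** Wang, Xu and Tang [12] showed that $\ell_1$ can beat $\ell_r$ as $m/N\to1$, for recovery of all vectors with a given support and sign pattern. Part (b) rests on the same phenomenon. The construction in Lemma 2.3 adapts the successive encoder for sparse regression codes [11]. The constraints on partial sums in the proof of Lemma 2.4 resemble those of Derrida's generalized random energy model [4]. The net argument and the block decompositions below are standard [6].

## 4. Proofs

We write $o_\delta(1)$ for a quantity that tends to zero as $\delta\to0$, the limit $N\to\infty$ being taken first.

**Proof of Lemma 2.1.** Let $k=\lfloor(1-\nu/2)m\rfloor$ and $0<\theta\le1/4$. The $k$-sparse vectors in the unit ball have a $\theta$-net of size at most $2^N(3/\theta)^k$. By (2.4), $\|\sqrt mA\|\le3\sqrt N$ w.h.p.

Suppose a unit vector $h\in\ker A$ has at most $k$ entries of modulus at least $\theta/\sqrt N$. Then $h$ is within $2\theta$ of a net point $v$. This point satisfies $\|v\|_2\ge1/2$ and $\|\sqrt mAv\|_2\le6\theta\sqrt N$. For a fixed such $v$, the bound on the Gaussian density shows that the last inequality has probability at most $(12\theta\sqrt{e/\nu})^m$. The union bound is at most
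$$(72\sqrt{e/\nu})^N\theta^{\nu^2N/2},$$
which tends to zero for small $\theta=\theta(\nu)$.

So w.h.p. every unit null vector has more than $k$ such entries. At least $\nu m/2\ge\nu^2N/2$ of them lie outside $S$. Take $\eta=\min\{\theta,\nu^2/2\}$. □

**Proof of Lemma 2.2.** The kernel of the columns $\pi(1),\dots,\pi(m+1)$ is a uniformly distributed line, independent of the signs. We may therefore take it to be spanned by a standard Gaussian vector $g$, independent of the signs.

There are $a,b>0$ with $|1+u|^r\le1+ru-au^2+bu^4$ for all real $u$. Hence $\mathbb E|1+tg_1|^r<1$ for some small $t>0$. For $s=\lfloor(1-2\nu_r)m\rfloor$, the law of large numbers gives
$$\frac{D_0(x^{(s)},tg)}m\to(1-2\nu_r)\big(\mathbb E|1+tg_1|^r-1\big)+2\nu_rt^r\,\mathbb E|g_1|^r.$$
The limit is negative if $\nu_r$ is small. □

**Proof of Lemma 2.3.** Let $s=\lfloor(1+\gamma/2)s_*\rfloor$, $x=x^{(s)}$ and $v_0=Ax$, so that $\|v_0\|_2/\sqrt s\to1$ in probability. We represent $v_0$ using columns outside the support of $x$.

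Put $\omega=1/L$, $J=\lceil L^2\rceil$ and $k=\lceil\omega n\rceil$. Reserve $J$ disjoint groups of $\lfloor N/(2J)\rfloor$ such columns, and $4m$ further columns. At step $j$, choose the $k$ columns of group $j$ that have the largest inner products with $v_{j-1}$. Give each the coefficient $t_*\|v_{j-1}\|_2/\sqrt n$, and subtract this combination from $v_{j-1}$ to obtain $v_j$.

Group $j$ is independent of $v_{j-1}$, and we select a fraction $(1+o_\delta(1))\delta$ of it. By the law of large numbers and the Gaussian tail estimate, the selected inner products with $v_{j-1}/\|v_{j-1}\|_2$ have average $(\phi+o(1))/\sqrt n$, where $\phi=1+o_\delta(1)$. The components orthogonal to $v_{j-1}$ are independent of the selection. Therefore, in probability,
$$\frac{\|v_j\|_2^2}{\|v_{j-1}\|_2^2}\to\sigma:=(1-t_*\omega\phi)^2+t_*^2\omega=1-\omega\big(2t_*-t_*^2+o_\delta(1)\big).$$
The $r$-th powers of all the coefficients thus sum to at most
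$$(1+o(1))\frac{\omega\,t_*^r\,n^{1-r/2}s^{r/2}}{1-\sigma^{r/2}}=(1+o_\delta(1))\,\Gamma n^{1-r/2}s^{r/2}.$$

For small $\delta$ we also have $\|v_J\|_2\le e^{-t_*L/2}\sqrt s$ w.h.p. By (2.4), the last $4m$ columns represent $v_J$ exactly by a vector $w$ with $\|w\|_2\le2\|v_J\|_2$. Hence
$$\|w\|_r^r\le(8Ln)^{1-r/2}(2\|v_J\|_2)^r=o_\delta(1)\,n^{1-r/2}s^{r/2}.$$
We have found $\tilde x\ne x$ with $A\tilde x=Ax$ and $\|\tilde x\|_r^r\le(1+o_\delta(1))s_*^{1-r/2}s^{r/2}$. For small $\delta$ this is less than $s=\|x\|_r^r$. □

**Proof of Lemma 2.4.** *Step 1: three properties of $A$.* For an integer $q\ge2$, put
$$\omega=q^{-3},\quad k=\lceil\omega n\rceil,\quad j_0=q^2,\quad J=q^4,\quad n_0=\lceil n/100\rceil.$$
Fix a set $S$ with $|S|=s\le2s_*$. If $\delta$ is small in terms of $q$ and $r$, then $|S^c|\ge Jk$, and the following hold except with probability exponentially small in $N$.

- **(E1)** $\big|\|Au\|_2-\|u\|_2\big|\le2q^{-1/2}\|u\|_2$ whenever $u$ has at most $j_0k$ nonzero entries outside $S$.
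- **(E2)** $\frac12\|u\|_2\le\|Au\|_2\le\frac32\|u\|_2$ for all $n_0$-sparse $u$.
- **(E3)** For all disjoint $k$-sets $B_1,\dots,B_J\subset S^c$ and all $j\le J$, we have $\sum_{i\le j}\theta_i^2\le(j+1)\omega$. Here $\theta_i=\|\Pi_{i-1}A_{B_i}\|$ is an operator norm, and $\Pi_{i-1}$ projects onto the span of the columns in $S\cup B_1\cup\dots\cup B_{i-1}$.

Indeed, for fixed $a>0$ there are at most $\exp\big((1+o_\delta(1))am/2\big)$ sets of size $(a+o(1))n$. Also $(s+Jk)/m=o_\delta(1)$. So (E1) and (E2) follow from (2.4) and a union bound, with $t=\frac32\sqrt{m/q}$ and $t=\frac14\sqrt m$ respectively.

For (E3), fix the blocks and condition on the columns preceding $B_i$. By (2.4),
$$\theta_i\le2\sqrt{(s+Jk)/m}+\zeta_i/\sqrt m,$$
where $\zeta_i\ge0$ has conditional tail at most $e^{-t^2/2}$. Its conditional moment $\mathbb E e^{\lambda\zeta_i^2/2}$ is therefore at most $(1-\lambda)^{-1}$ for $0<\lambda<1$. With $\lambda=(J+\frac14)/(J+\frac12)$, Markov's inequality gives
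$$\mathbb P\Big(\sum_{i\le j}\zeta_i^2>(j+\tfrac12)\omega m\Big)\le(1-\lambda)^{-J}e^{-(j+1/4)\omega m/2}.$$
There are at most $e^{(1+o_\delta(1))j\omega m/2}$ choices of $B_1,\dots,B_j$. A union bound and Minkowski's inequality give (E3).

A further union bound over $s$ shows that (E1)–(E3) hold w.h.p. for the supports of all $x^{(s)}$ with $s\le2s_*$.

*Step 2: a scalar inequality.* For $t\ge0$ and $\phi\in\mathbb R$, let
$$f(t,\phi)=\frac r2+\Big(1-\frac r2\Big)\phi^2-\frac{\Gamma r}2\big(2t^{1-r}\phi-t^{2-r}\big),$$
$$\tilde f(t,\phi)=(2-r)t^{2-r}-2(1-r)t^{1-r}\phi.$$
For $\phi>0$, the quantity $\frac{\Gamma r}2(2t^{1-r}\phi-t^{2-r})$ has maximum $\phi^{2-r}$, attained only at $t=t_*\phi$. For $\phi\le0$ we have $f\ge r/2$. By the weighted AM–GM inequality, $f\ge0$, with equality only at $(t_*,1)$.

Moreover, $\tilde f(t_*,1)=0$. Outside a compact set, Young's inequality bounds $f$ from below and $|\tilde f|$ from above by positive multiples of $t^{2-r}+\phi^2$. Consequently, for each $\lambda>0$ there is $C_\lambda>0$ with
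$$\tilde f\le\lambda+C_\lambda f.\tag{4.1}$$

*Step 3: the cost of a null vector.* This step and the next are deterministic. We consider any sequence of data satisfying (E1)–(E3) with $q\to\infty$, and $o(1)$ refers to this limit. Implied constants depend only on $r$.

Let $h\in\ker A$ be normalized by $\|h\|_r^r=n^{1-r/2}$. Put $R=\|h_S\|_2$ and $W=n^{r/2-1}\|h_{S^c}\|_r^r\le1$. We claim that $R=O(1)$ and
$$W\ge\Gamma R^r-o(1),\tag{4.2}$$
$$W\le\Gamma R^r+o(1)\quad\Longrightarrow\quad\|h_{S^c}\|_2^2\le(1-r)R^2+o(1).\tag{4.3}$$

Split any vector $u$ into blocks $T_0,T_1,\dots$ of size $n_0$, in order of decreasing modulus. For $p\in\{r,1\}$ we have $\sum_{i\ge1}\|u_{T_i}\|_2\le n_0^{1/2-1/p}\|u\|_p$. Thus (E2) yields
$$\|h\|_2\le4n_0^{1/2-1/r}\|h\|_r=O(1),\qquad\|Au\|_2\le\tfrac32\big(\|u\|_2+n_0^{1/2-1/p}\|u\|_p\big).\tag{4.4}$$

Now split $S^c$ into blocks $B_1,B_2,\dots$ of size $k$, in order of decreasing $|h_i|$. Define
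$$a_j=\|h_{B_j}\|_2,\quad b_j=a_j/\sqrt\omega,\quad v_j=Ah_{S\cup B_1\cup\dots\cup B_j},\quad\rho_j=\big(\|v_j\|_2^2+q^{-1/5}\big)^{1/2}.$$
The $a_j$ are nonincreasing and $a_j^2=O(1/j)$. By (4.4), $\rho_j=O(1)$.

Let $u$ be the part of $h$ outside $S\cup B_1\cup\dots\cup B_J$. Then $\|u\|_\infty^r\le n^{-r/2}/q$, so
$$\|u\|_2^2\le q^{1-2/r},\qquad n^{-1/2}\|u\|_1\le q^{1-1/r}.$$
Since $v_J=-Au$, (4.4) gives $\rho_J=o(1)$. By (E1),
$$\rho_{j_0}^2=R^2+V^2+o(1),\qquad V^2:=\sum_{j\le j_0}a_j^2.$$

From now on, unmarked sums run over $j_0<j\le J$. Put $t_j=b_j/\rho_{j-1}$, and define $\phi_j$ by
$$\langle v_{j-1},Ah_{B_j}\rangle=-\omega\rho_{j-1}b_j\phi_j,$$
with $\phi_j=0$ if $b_j=0$. Since $v_{j-1}$ lies in the range of $\Pi_{j-1}$, we have $\omega\phi_j^2\le\theta_j^2$. By (E1),
$$\rho_{j-1}^2-\rho_j^2=\omega\big(2\rho_{j-1}b_j\phi_j-b_j^2\big)+O(q^{-1/2}a_j^2).\tag{4.5}$$
Using (E3) and $a_j^2=O(q^{-2})$ for $j>j_0$, we get
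$$\sum(\rho_{j-1}^2-\rho_j^2)^2=O\Big(\sum(a_j^2\theta_j^2+a_j^4)\Big)=O(1/q).$$
On $[q^{-1/5},\infty)$, the first two derivatives of $t\mapsto t^{r/2}$ are bounded by $q^{1/5}$ and $q^{2/5}$. Taylor's formula and (4.5) therefore give
$$(R^2+V^2)^{r/2}=\sum\omega b_j^r\,\frac r2\big(2t_j^{1-r}\phi_j-t_j^{2-r}\big)+o(1).\tag{4.6}$$

Every entry of $h_{B_{j-1}}$ has modulus at least $a_j/\sqrt k$. Hence $\sum\omega b_j^r\le W$. By (E3), all partial sums of $\sum(\phi_j^2-1)$ are at most $j_0+1$. As $b_j^r$ is nonincreasing, summation by parts gives
$$\sum\omega b_j^r(\phi_j^2-1)\le\omega(j_0+1)b_{j_0+1}^r=O(q^{r/2-1}).$$
Combining these two bounds with (4.6), we obtain
$$0\le F:=\sum\omega b_j^rf(t_j,\phi_j)\le W-\Gamma(R^2+V^2)^{r/2}+o(1).$$
This proves (4.2).

Under the hypothesis of (4.3), it also shows that $F=o(1)$ and $V=o(1)$. Summing (4.5) and applying (4.1), we find
$$\sum a_j^2-(1-r)R^2=\sum\omega\rho_{j-1}^{2-r}b_j^r\tilde f(t_j,\phi_j)+o(1)\le O(\lambda+C_\lambda F)+o(1).$$
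Here $\lambda>0$ is arbitrary, and $\|h_{S^c}\|_2^2=V^2+\sum a_j^2+\|u\|_2^2$. This proves (4.3).

*Step 4: conclusion.* Suppose in addition that $x$ is a sign vector supported on $S$, that $s\le(1+1/q)s_*$, and that $0\ne h\in\ker A$ satisfies $D_0(x,h)\le\|h\|_r^r/q$. Let $R$ and $W$ refer to the normalized multiple of $h$. By (4.2), (2.3) and Hölder's inequality,
$$\begin{aligned}\Gamma R^r-o(1)\le W&\le\frac G{\|h\|_r^r}+o(1)\le1-W+o(1)\\&\le(s/n)^{1-r/2}R^r+o(1)\le\Gamma R^r+o(1).\end{aligned}$$
All these terms therefore tend to $1/2$, and $s/s_*\to1$.

With $\tau=\|h_S\|_2/\sqrt s$, the chain also gives $G=(1+o(1))s\tau^r$. But $G\le s\min\{1,\tau\}$ by (2.3). Hence $\tau\to1$ and $G/s\to1$. Together with (4.3), this yields
$$\|x+h_S\|_r^r=o(s),\qquad\|x+h_S\|_2^2=O(s),$$
$$\|h_{S^c}\|_r^r=(1+o(1))s,\qquad\|h_{S^c}\|_2^2\le(1-r+o(1))s.$$
Apply Hölder's inequality $\|u\|_1^{2-r}\le\|u\|_r^r\|u\|_2^{2(1-r)}$ on $S$ and on $S^c$. We get
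$$\|x+h\|_1\le\big((1-r)^{(1-r)/(2-r)}+o(1)\big)s.$$

Put $\kappa=\frac12\big(1-(1-r)^{(1-r)/(2-r)}\big)$. The sequence of data was arbitrary. So for all large $q$, depending only on $r$, the hypotheses of this step force $s\ge s_*/2$ and $\|x+h\|_1\le(1-\kappa)s$. Fix one such $q$, set $\gamma=1/q$, and choose $\delta$ small as in Step 1. □

**Proof of Theorem 3.1.** Fix $A$ in the event of Lemma 2.1, applied with $\min\{\nu,\delta/2\}$, and take $c\le\eta^{1+r}/2$. Let $(\alpha',\alpha'')$ be either $(0,\alpha)$ or $(\alpha,0)$. Then $\tau=K_{\alpha'}$ is a stopping time for the sequence $(\pi(i),\xi_i)$.

We show that w.h.p.
$$\min\{K_{\alpha''},m'\}\le\min\{\tau,m'\}+\Delta$$
for an integer $\Delta=O(\alpha N^r)$ chosen below. This is trivial if $\tau>m'-\Delta$. Otherwise, condition on the first $\tau$ steps, and choose $0\ne h\in\ker A$ with $D_{\alpha'}(x^{(\tau)},h)\le0$. By (2.1) and (2.5),
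$$\eta^{1+r}N\bar h^r-\|x^{(\tau)}\|_r^r\le D_0(x^{(\tau)},h)\le\alpha N^r\bar h^r\le\tfrac12\eta^{1+r}N\bar h^r.$$
W.h.p. $\|x^{(\tau)}\|_r^r\le\|x^{(N)}\|_r^r\le2N\mathbb E|\xi_1|^r$. In that case $\bar h\le M$ for a constant $M$.

Choose $t>0$ with $\mathbb P(|\xi_1|\ge t)\ge1/2$. Count the steps $j\in(\tau,\tau+\Delta]$ with $|h_{\pi(j)}|\ge\eta\bar h$ and $|\xi_j|\ge t$. The new positions are sampled without replacement, so this count has conditional mean at least $\eta\Delta/2$ and conditional variance at most $\Delta$. It is therefore at least $\eta\Delta/4$, except with probability at most $16/(\eta^2\Delta)$.

By (2.2), each counted step lowers $D_0$ by at least $(2-2^r)\min\{\eta,t/M\}^r\bar h^r$, and no step raises it. Thus, for a constant $c_1>0$,
$$D_{\alpha''}(x^{(\tau+\Delta)},h)\le(2\alpha N^r-c_1\Delta)\bar h^r.$$
Take $\Delta=\lceil2\alpha N^r/c_1\rceil$, which tends to infinity. Then $K_{\alpha''}\le\tau+\Delta$ w.h.p., and the first assertion follows.

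For sign signals, take $\nu=\nu_r$ and decrease $c$ so that $Cc<\nu_r\delta/2$. By Lemma 2.2, $K_0+C\alpha N^r<m'$ w.h.p., so neither minimum equals $m'$. □

**Proof of Theorem 3.2.** The upper bounds follow from Theorem 3.1.

*(a)* Take $\gamma,\kappa$ from Lemma 2.4. Choose $\delta_0\le1/4$ so that Lemmas 2.3 and 2.4 apply for $\delta<\delta_0$, and use Lemma 2.1 with $\nu=\delta/2$. Put $\Delta=\lceil c\,\alpha N^r\rceil$ and let $s\le K_0-1+\Delta$. For small $c$, Lemma 2.3 gives $s\le(1+\gamma)s_*$.

We claim that, for a constant $c_2>0$,
$$D_\alpha(x^{(s)},h)\ge c_2\,\alpha N^r\bar h^r\qquad\text{for all }h\in\ker A.\tag{4.7}$$
Let $h\ne0$. If $D_0(x^{(s)},h)>\gamma\|h\|_r^r$, then (2.1) and (2.5) give
$$D_\alpha(x^{(s)},h)\ge(\gamma\eta^{1+r}N-\alpha N^r)\bar h^r.$$
This implies (4.7) when $c\le\gamma\eta^{1+r}/2$.

Otherwise Lemma 2.4 applies. We have $D_0(x^{(s')},h)>0$ for all $s'<K_0$, so (2.2) gives $D_0(x^{(s)},h)>-2\Delta$. Therefore
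$$D_\alpha(x^{(s)},h)\ge-2\Delta+\alpha\big(1-(1-\kappa)^r\big)(s_*/2)^r\ge c_3\,\alpha N^r$$
for small $c$, because $s_*$ is proportional to $N$. Moreover,
$$\|h\|_r^r\le\|x^{(s)}+h\|_r^r+s\le2s+\gamma\|h\|_r^r.$$
Hence $\|h\|_r^r\le4N$, and $\bar h^r\le4\eta^{-1-r}$ by (2.5). This proves (4.7), and so $K_\alpha\ge K_0+\Delta$.

*(b)* Take $\eta$ from Lemma 2.1 with $\nu=\nu_r$. It depends only on $r$. Choose $\delta_1\in[1/2,1)$ with $\sqrt{2(1-\delta_1)}\le\eta^2/2$.

Let $\Pi$ project onto $\ker A$. For fixed $x\ne0$, the ratio $\|\Pi x\|_2^2/\|x\|_2^2$ has the beta law with parameters $(N-m)/2$ and $m/2$. It exceeds $2(1-\delta)$ with exponentially small probability. So w.h.p. $\|\Pi x^{(s)}\|_2\le\frac12\eta^2\sqrt N$ for all $s$.

Let $s\le(1-\nu_r)m$, let $S$ be the support of $x^{(s)}$, and let $h\in\ker A$. By (2.5),
$$\|x^{(s)}+h\|_1-s\ge\langle x^{(s)},h\rangle+\|h_{S^c}\|_1\ge\tfrac12\eta^2N\bar h.\tag{4.8}$$
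By Lemma 2.2, this applies to every $s\le K_0$.

Choose $0\ne h\in\ker A$ with $D_0(x^{(K_0)},h)\le0$. From (2.3) and (2.5),
$$\eta^{1+r}N\bar h^r\le\min\{K_0,N\bar h\}.$$
Hence $\bar h\ge c_4$ and $K_0\ge c_5N$ for positive constants $c_4,c_5$. By (4.8) and the concavity of $t\mapsto t^r$, there is $c_6>0$ with
$$\|x^{(s)}+h\|_1^r-s^r\ge c_6N^r\qquad\text{for all }s\le K_0.$$
Put $\Delta=\lceil c\,\alpha N^r\rceil$. For small $c$ we have $\Delta\le K_0$, and (2.2) gives
$$D_\alpha(x^{(K_0-\Delta)},h)\le2\Delta-c_6\,\alpha N^r<0.$$
Thus $K_\alpha\le K_0-\Delta$. □

**Proof of Theorem 3.3.** Write $x=x^{(s)}$ and $\hat x-x=h+w$, with $h\in\ker A$ and $w\perp\ker A$. Since $x$ is feasible, $P_\alpha(\hat x)\le P_\alpha(x)$. Taking $c\le1$ and using (4.7), we get
$$c_2\,\alpha N^r\bar h^r\le P_\alpha(x+h)-P_\alpha(x+h+w)\le\|w\|_r^r+\alpha\|w\|_1^r\le2N\bar w^r.$$
Hence $\|\hat x-x\|_2\le C(N^{1-r}/\alpha)^{1/r}\|w\|_2$.

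Since $\delta<1/4$, (2.4) shows that w.h.p. all $m$ singular values of $A$ exceed $1/2$. For (1.2), this gives $\|w\|_2\le2\|Aw\|_2\le4\epsilon$. For (1.3), it gives $\|w\|_2\le4\|A^\top Aw\|_2\le8\sqrt N\epsilon$. □

## 5. Conclusion

For Gaussian measurements, sign signals and admissible weights, subtracting $\alpha\|x\|_1^r$ moves the breakdown point of $\ell_r$ minimization by $O(\alpha N^r)$ entries. The shift has exactly this order at both ends of the range of sampling ratios, where it is a gain for small $m/N$ and a loss for $m/N$ near one. A gain proportional to $N$ requires a weight of order $N^{1-r}$.

These results concern global minimizers, and the lower bounds are proved only for sign signals. The constants $\delta_0$ and $\delta_1$ are not explicit, so the theorems do not decide the direction of the shift at the ratio $m/N=1/2$ used in [8]. Whether the direction changes at a single critical ratio remains open.
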